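# How much information do projections of a joint PMF retain? The statistical efficiency of coupled tensor factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint PMF of sufficiently low rank $F$ can be identified from its third-order marginals. We ask how much accuracy is lost when the data records are replaced by such marginals. We study large-sample variances for a fixed alphabet and factors bounded away from zero, when entries are missing independently and each record shows $L\ge1$ of the $N$ variables on average.

For well-conditioned factors and $F$ up to a small multiple of $N$, the consistent local solution of unweighted coupled least squares is within a factor $1+O(1/(\lambda_{\min}L))$ of the Cramér–Rao bound in every direction, where $\lambda_{\min}$ is the smallest class weight. With missing entries, this holds when the sum-to-one constraints are applied after the fit. Imposing them during the fit costs a constant factor, which we compute for fixed class weights. For large $L$ and $\lambda_{\min}$ not exponentially small, no regular estimator based on triples improves the order $1/(\lambda_{\min}L)$.

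For independent, symmetrically distributed factor columns, equal class weights and $L\to\infty$, marginals of order $k\ge3$ retain almost all Fisher information, averaged over directions, when $F\ll L^{k-1}$. They retain almost none when $L^{k-1}\ll F=e^{o(L)}$. For complete records we find the exact limiting fraction at the transition.

## I. Introduction

Suppose that $M$ users have each rated some of $N$ items, and that we want the joint Probability Mass Function (PMF) of all $N$ ratings. Kargas and Sidiropoulos [1] proposed to tabulate the ratings of every triple of items and to fit one non-negative Canonical Polyadic Decomposition (CPD) of rank $F$ to all the tables by least squares. With exact tables, the model is generically identifiable for ranks as large as a constant times $N^2$ [2], [3].

Identifiability does not measure what tabulation discards. A full record with many ratings nearly reveals the latent class of its user, whereas three ratings say little about it. One may therefore expect the tables to be much less informative than the records. Yeredor and Haardt [4] proposed maximum likelihood on the records as an alternative, and the corresponding Cramér–Rao Bound (CRB) was derived in [5]. The methods of [6], [7] refine a moment estimate by expectation maximization. As noted in [6], if entries are observed with probability $p$, each third-order table rests on only about $Mp^3$ records.

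In this paper we determine how much information the tables retain. The answer depends on the rank and on $L=pN$, the mean number of observed entries in a record. For triples and equal class weights, under the conditions stated with each theorem, there are three regimes.

- If $F\ll L$, unweighted coupled factorization attains the CRB up to a factor $1+O(F/L)$, for all functions of the parameters at once (Theorem 1). With missing entries, the formulation of [1] loses a constant factor, which is recovered by normalizing the factors after the fit (Theorem 2).
- If $L\ll F\ll L^2$, every regular estimator based on triples inflates the variance of some function of the parameters by a factor of order at least $F/L$ (Theorem 3). For random factors, the tables nevertheless retain almost all the information in almost all directions (Theorem 4).
- If $F\gg L^2$, they retain a vanishing fraction. For complete records, Theorem 4 gives the exact limiting fraction when $F$ is proportional to $N^2$.

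Theorems 3 and 4 cover marginals of any fixed order $k\ge3$. All results concern limiting covariances as $M\to\infty$. We make no finite-sample claims, and none about the convergence of algorithms.

The closest efficiency results that we know are for Gaussian latent variable models at low signal-to-noise ratio, where likelihood maximization reduces to moment matching [8] and optimally weighted moments are nearly efficient [9]. Our regime is the opposite one: the classes are well separated, and their number may grow with the dimension. The information bound for moment estimators is classical [10], and estimation from low-order margins has a long history in psychometrics [11]. Our main tool is Hoeffding's decomposition [12], applied within each class. The last proof follows the resolvent method of Marchenko and Pastur [13], and its answer has the form of the Tse–Hanly equation for multiuser receivers [14].

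### A. Notation

A *stacked* vector $\mathbf x$ consists of $N$ blocks $\mathbf x_1,\dots,\mathbf x_N$. With $\circ$ denoting the outer product, let
$$\Phi_k(\mathbf x)=(\mathbf x_{n_1}\circ\cdots\circ\mathbf x_{n_k})_{n_1<\dots<n_k},$$
viewed as one long vector, and let $\Phi_k'(\mathbf x)$ be its Jacobian. For $\boldsymbol\beta\in\mathbb R^N$, the stacked vector $\boldsymbol\beta*\mathbf x$ has blocks $\beta_n\mathbf x_n$.

The norm $\|\cdot\|$ is Euclidean for vectors and tensors, spectral for matrices, and $L^2$ for scalar random variables. We write $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\dagger$ for the pseudo-inverse, $\preceq$ for the semidefinite order, and $\mathbf e_i$ for a coordinate vector. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $k$ and on the quantities $I,\alpha,\sigma$ introduced below.

## II. Latent Variable Model Preliminaries

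A hidden variable $H$ takes the value $f\in\{1,\dots,F\}$ with probability $\lambda_f>0$, where $F\ge2$. Given $H=f$, the variables $X_1,\dots,X_N\in\{1,\dots,I\}$ are independent, and $X_n$ has PMF $\mathbf a_{nf}=\mathbf A_n(:,f)$. Stack these columns into $\mathbf a_f\in\mathbb R^{NI}$, and put $\mathbf A=[\mathbf a_1,\dots,\mathbf a_F]$. Throughout, **all entries of $\mathbf A$ are at least $\alpha>0$**. With $q=I-1$, the parameter $\theta=(\boldsymbol\lambda,\mathbf A)$ has dimension $d=F-1+FNq$. The uniform PMF on $I$ symbols is denoted $\mathbf u$.

Let $B_1,\dots,B_N$ be Bernoulli$(p)$ variables, independent of each other and of $(H,X)$. A record $Y$ has $Y_n=X_n$ if $B_n=1$, and $Y_n=\text{“missing”}$ otherwise. We assume $L=pN\ge1$ and write $\beta_n=B_n/p$. Expectation and $L^2$ norm given $H=f$ are denoted $\mathbb E_f$ and $\|\cdot\|_f$.

A perturbation $\delta=(\delta\boldsymbol\lambda,\delta\mathbf A)$ is *tangent* if $\delta\boldsymbol\lambda$ and every $\delta\mathbf a_{nf}$ sum to zero. If $H$ were observed, its score would be
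$$t_\delta=\frac{\delta\lambda_H}{\lambda_H}+\sum_n B_n\frac{\delta\mathbf a_{nH}(X_n)}{\mathbf a_{nH}(X_n)} .$$
Let $\mathcal T$ be the space of these scores. Let $\mathcal P_k$ be the span of the functions of at most $k$ coordinates of $Y$, and let $\Pi_k$ be the orthogonal projector onto it. Define three information matrices on the tangent space by
$$\delta^T\mathbf J_*\delta=\|t_\delta\|^2,\qquad \delta^T\mathbf J\delta=\|\mathbb E[t_\delta\mid Y]\|^2,\qquad \delta^T\mathbf J_k\delta=\|\Pi_kt_\delta\|^2 .$$
Then $\mathbf J_k\preceq\mathbf J\preceq\mathbf J_*$, and $\mathbf J$ is the Fisher information of one record. Explicitly,
$$\delta^T\mathbf J_*\delta=\sum_f\frac{\delta\lambda_f^2}{\lambda_f}+p\sum_{f,n,i}\lambda_f\frac{\delta\mathbf a_{nf}(i)^2}{\mathbf a_{nf}(i)}. \tag{1}$$

We will use two consequences of independence.

**Lemma 1.** Let $\mathbf x$ have independent blocks, mean $\mathbf a$, and $\|\mathrm{Cov}(\mathbf x_n)\|\le s$ for all $n$. Write
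$$\Phi_k(\mathbf x)=\Phi_k(\mathbf a)+\Phi_k'(\mathbf a)(\mathbf x-\mathbf a)+\boldsymbol\rho .$$
Then $\boldsymbol\rho$ is orthogonal to every function of a single block, and
$$\|\mathbb E\boldsymbol\rho\boldsymbol\rho^T\|\le\sum_{j=2}^k\binom kj s^j\|\mathbf a\|^{2(k-j)} .$$

*Proof.* Let $\mathbf g=(\mathbf g_S)_{|S|=k}$ be a coefficient vector. Expanding the products gives
$$\mathbf g^T\boldsymbol\rho=\sum_{2\le|R|\le k}\big\langle\tilde{\mathbf g}_R,\ \circ_{n\in R}(\mathbf x_n-\mathbf a_n)\big\rangle ,$$
where $\tilde{\mathbf g}_R$ is the sum over $S\supseteq R$ of $\mathbf g_S$ contracted with the blocks $\mathbf a_n$, $n\in S\setminus R$. The terms are orthogonal to each other and to functions of one block. For $|R|=j$, the term has second moment at most
$$s^j\|\tilde{\mathbf g}_R\|^2\le s^j\|\mathbf a\|^{2(k-j)}\sum_{S\supseteq R}\|\mathbf g_S\|^2$$
by Cauchy–Schwarz. Sum over $R$. ∎

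For $g\in\mathcal P_k$, let $\Psi_g(\mathbf a)$ be the mean of $g(Y)$ when the $X_n$ are independent with PMFs $\mathbf a_n$. This is a polynomial of degree at most $k$ on the affine space where each block sums to one.

**Lemma 2.** If $j\le k$ and the blocks of $\mathbf v^1,\dots,\mathbf v^j$ sum to zero, then for every class $h$,
$$\big|\nabla^j\Psi_g(\mathbf a_h)[\mathbf v^1,\dots,\mathbf v^j]\big|\le C\|g\|_h\prod_{i=1}^j\sqrt p\,\|\mathbf v^i\| .$$

*Proof.* Put $\xi_n^i=B_n\mathbf v_n^i(X_n)/\mathbf a_{nh}(X_n)$. The derivative equals $\mathbb E_h[g\sum\xi^1_{n_1}\cdots\xi^j_{n_j}]$, where the sum is over distinct indices. Given $H=h$, the $\xi_n^i$ are centered and independent across $n$, with variances at most $p\|\mathbf v^i_n\|^2/\alpha$. Terms with different index sets are orthogonal, and each set occurs $j!$ times. The sum therefore has second moment at most $j!\prod_i(p\|\mathbf v^i\|^2/\alpha)$. Apply Cauchy–Schwarz. ∎

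A difference $\mathbf v$ of two stacked PMFs satisfies $\sqrt p\,\|\mathbf v\|\le\sqrt{2L}$.

## III. Problem Formulation

The *order-$k$ tables* of $M$ independent records are the empirical PMFs of all $k$-tuples of coordinates of $Y$, with “missing” counted as a symbol. A *regular order-$k$ estimator* is a function of these tables that is differentiable at their true value, and that returns $\theta'$ when given the exact tables of any $\theta'$ near $\theta$.

By the delta method, $\sqrt M(\hat\theta-\theta)$ is then asymptotically normal with covariance $\mathbf V=\mathbb E\boldsymbol\psi\boldsymbol\psi^T$. The influence function $\boldsymbol\psi$ is centered and has entries in $\mathcal P_k$. Differentiating the consistency requirement gives
$$\mathbb E[\boldsymbol\psi\,t_\delta]=\delta . \tag{2}$$
We may replace $t_\delta$ by $\Pi_kt_\delta$ in (2). Cauchy–Schwarz then shows that $\mathbf J_k$ is invertible and $\mathbf V\succeq\mathbf J_k^{-1}$. Conversely, optimally weighted moment matching attains this bound whenever $\mathbf J_k$ is invertible [10].

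We use two figures of merit:
$$\Lambda(\hat\theta)=\max_{\mathbf c\ne\mathbf 0}\frac{\mathbf c^T\mathbf V\mathbf c}{\mathbf c^T\mathbf J^{-1}\mathbf c},\qquad \eta_k=\frac1d\,\mathrm{tr}(\mathbf J^\dagger\mathbf J_k).$$
The first is the largest ratio of asymptotic variance to CRB over all smooth functions of $\theta$. These include entries of the joint PMF and predicted ratings. The second is the efficiency of the tables relative to the records, averaged over the $d$ principal directions.

Let $\hat{\mathbf T}$ collect the third-order marginals of $X$, each estimated from the records in which its three variables are observed. The formulation of [1] is
$$\min_{\boldsymbol\lambda,\mathbf A}\ \Big\|\hat{\mathbf T}-\sum_f\lambda_f\Phi_3(\mathbf a_f)\Big\|^2\quad\text{subject to }\boldsymbol\lambda\text{ and all }\mathbf a_{nf}\text{ being PMFs}. \tag{3}$$
We also consider fitting first and normalizing afterwards:
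$$\min_{\mathbf x_1,\dots,\mathbf x_F\ge\mathbf 0}\ \Big\|\hat{\mathbf T}-\sum_f\Phi_3(\mathbf x_f)\Big\|^2,\qquad \hat{\mathbf a}_{nf}=\frac{\mathbf x_{nf}}{\mathbf 1^T\mathbf x_{nf}},\quad \hat\lambda_f=\frac{(\mathbf 1^T\mathbf x_f)^3}{\sum_h(\mathbf 1^T\mathbf x_h)^3}. \tag{4}$$
Here each $\mathbf x_f$ is a stacked vector with blocks $\mathbf x_{nf}$, and its true value is $\lambda_f^{1/3}\mathbf a_f$. In both problems, the estimator that we analyze is the local minimizer near the true value.

## IV. Efficiency of Coupled Tensor Factorization

We call the model *well conditioned* if
$$\mathbf A^T\mathbf A\succeq\sigma N\,\mathbf I . \tag{5}$$
This concerns the stacked matrix only, so $F$ may far exceed $I$. If the columns $\mathbf a_{nf}$ are drawn independently from a nondegenerate law with mean $\mathbf u$, then (5) holds with high probability for $F\le cN$, with $c$ and $\sigma$ depending on that law. To see this, apply [15, Theorem 5.39] to the $N\times F$ matrix with entries $\mathbf a_{nf}(1)-1/I$, whose Gram matrix is dominated by $\mathbf A^T\mathbf A$.

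**Theorem 1.** There is $c_0=c_0(\sigma)>0$ such that, if (5) holds and $F\le c_0N$, then (3) and (4) define regular order-3 estimators. The estimator (4) satisfies
$$\mathbf V\preceq\Big(1+\frac{C}{\lambda_{\min}L}\Big)\mathbf J_*^{-1},\qquad\text{and hence}\qquad \Lambda\le1+\frac{C}{\lambda_{\min}L}.$$
If $p=1$, the same bounds hold for (3).

Thus the comparison holds even against an observer who is told the class of every record. The proof begins with the Jacobian of the fit. For $\mathbf w=(\mathbf w_1,\dots,\mathbf w_F)\in(\mathbb R^{NI})^F$, put
$$\mathcal K\mathbf w=\sum_f\Phi_3'(\mathbf a_f)\mathbf w_f .$$

**Lemma 3.** If (5) holds and $F\le c_0N$, then $\|\mathcal K\mathbf w\|\ge cN\|\mathbf w\|$.

*Proof.* Form the symmetric $NI\times NI\times NI$ tensor
$$\underline{\mathbf W}(\mathbf w)=\sum_f(\mathbf w_f\circ\mathbf a_f\circ\mathbf a_f+\mathbf a_f\circ\mathbf w_f\circ\mathbf a_f+\mathbf a_f\circ\mathbf a_f\circ\mathbf w_f).$$
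Its blocks indexed by three distinct variables have total squared norm $6\|\mathcal K\mathbf w\|^2$. Block $(n,n,m)$ has norm at most $\sum_f(2\|\mathbf w_{nf}\|+\|\mathbf w_{mf}\|)$. By Cauchy–Schwarz,
$$0\le\|\underline{\mathbf W}(\mathbf w)\|^2-6\|\mathcal K\mathbf w\|^2\le27FN\|\mathbf w\|^2. \tag{6}$$

Let $\boldsymbol\ell_f$ be the columns of $\mathbf A(\mathbf A^T\mathbf A)^{-1}$, a matrix of norm at most $(\sigma N)^{-1/2}$. Contracting two modes of $\underline{\mathbf W}(\mathbf w)$ with $\boldsymbol\ell_f$ gives $\mathbf y_f=\mathbf w_f+2(\boldsymbol\ell_f^T\mathbf w_f)\mathbf a_f$. The vectors $\boldsymbol\ell_f\otimes\boldsymbol\ell_f$ are columns of the Kronecker square of that matrix, so
$$\sum_f\|\mathbf y_f\|^2\le(\sigma N)^{-2}\|\underline{\mathbf W}(\mathbf w)\|^2 .$$
Also $\mathbf w_f=\mathbf y_f-\frac23(\boldsymbol\ell_f^T\mathbf y_f)\mathbf a_f$ and $\|\mathbf a_f\|^2\le N$, so $\|\mathbf w_f\|\le(1+\sigma^{-1/2})\|\mathbf y_f\|$. Hence $\|\underline{\mathbf W}(\mathbf w)\|^2\ge cN^2\|\mathbf w\|^2$. For small $c_0$, the claim follows from (6). ∎

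*Proof of Theorem 1.* We first linearize the estimators. In (4), use the coordinates $\mathbf w_f=\lambda_f^{2/3}\delta\mathbf x_f$, in which the Jacobian is $\mathcal K$. In (3), the Jacobian is the restriction $\mathcal K_0$ of $\mathcal K$ to
$$\mathcal W_0=\{\mathbf w:\ \mathbf w_f=\lambda_f\,\delta\mathbf a_f+\tfrac13\delta\lambda_f\,\mathbf a_f\text{ for a tangent }\delta\}.$$
The sign constraints are inactive near the truth. By Lemma 3 and the implicit function theorem, each problem has a unique local minimizer near the truth when $\hat{\mathbf T}$ is near its true value. These minimizers are smooth in $\hat{\mathbf T}$, with derivatives $\mathcal K^\dagger$ and $\mathcal K_0^\dagger$ at the true value, both of norm at most $C/N$. This proves regularity.

The normalization in (4) has the differential $\delta=\mathcal N\mathbf w$ given by
$$\delta\mathbf a_{nf}=\frac{\mathbf w_{nf}-(\mathbf 1^T\mathbf w_{nf})\mathbf a_{nf}}{\lambda_f},\qquad \delta\lambda_f=m_f-\lambda_f\sum_hm_h,\qquad m_f=\frac{3\,\mathbf 1^T\mathbf w_f}{N}.$$
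On $\mathcal W_0$, this map recovers the tangent vector $\delta$. By (1) and $1/N\le p$,
$$\|\mathbf J_*^{1/2}\mathcal N\|^2\le Cp/\lambda_{\min}. \tag{7}$$

Next we expand the sampling noise. Let $\mathbf z$ have blocks $\beta_n\mathbf e_{X_n}$. Each entry of $\hat{\mathbf T}$ is a ratio of two sample means, and the influence function of $\hat{\mathbf T}$ is
$$\Phi_3(\mathbf z)-\sum_f\lambda_f\Phi_3(\boldsymbol\beta*\mathbf a_f).$$
Given $H$, the vectors $\mathbf z$ and $\boldsymbol\beta*\mathbf a_f$ have independent blocks, with means $\mathbf a_H$ and $\mathbf a_f$. Apply Lemma 1 to each with $s=1/p$, and use $\Phi_3(\mathbf a)=\frac13\Phi_3'(\mathbf a)\mathbf a$. Writing $\iota_f=1\{H=f\}$, the influence function becomes $\mathcal K(\mathbf w^*+\mathbf w^B)+\boldsymbol\rho$, where
$$\begin{aligned}\mathbf w^*_{nf}&=\iota_f\beta_n(\mathbf e_{X_n}-\mathbf a_{nf})+\tfrac13(\iota_f-\lambda_f)\mathbf a_{nf},\\ \mathbf w^B_{nf}&=(\iota_f-\lambda_f)(\beta_n-1)\mathbf a_{nf}.\end{aligned} \tag{8}$$
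Lemma 1 bounds the second moment of each remainder by $3N/p^2+1/p^3\le4N/p^2$. By the triangle inequality,
$$\|\mathbb E\boldsymbol\rho\boldsymbol\rho^T\|\le16N/p^2. \tag{9}$$

The influence function of (4) is therefore
$$\boldsymbol\psi=\boldsymbol\psi_*+\mathcal N\mathbf w^B+\mathcal N\mathcal K^\dagger\boldsymbol\rho,\qquad\boldsymbol\psi_*=\mathcal N\mathbf w^* .$$
The components of $\boldsymbol\psi_*$ are $\iota_f-\lambda_f$ and $\iota_f\beta_n(\mathbf e_{X_n}-\mathbf a_{nf})/\lambda_f$. They lie in $\mathcal T$ and satisfy (2), so $\mathrm{Cov}(\boldsymbol\psi_*)=\mathbf J_*^{-1}$. Since $\boldsymbol\psi$ also satisfies (2), the difference $\boldsymbol\psi-\boldsymbol\psi_*$ is orthogonal to $\mathcal T$. Thus
$$\mathbf V=\mathbf J_*^{-1}+\mathrm{Cov}(\mathcal N\mathbf w^B+\mathcal N\mathcal K^\dagger\boldsymbol\rho).$$

The vector $\mathcal N\mathbf w^B$ has $\delta\mathbf A=\mathbf 0$ and $\delta\lambda_f=3(\iota_f-\lambda_f)N^{-1}\sum_n(\beta_n-1)$. As $\mathbf J_*$ is block diagonal, its covariance is at most $(9/L)\mathbf J_*^{-1}$. By (7), (9) and Lemma 3, the covariance of $\mathcal N\mathcal K^\dagger\boldsymbol\rho$ is at most
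$$C\,\frac{p}{\lambda_{\min}}\cdot\frac1{N^2}\cdot\frac N{p^2}\,\mathbf J_*^{-1}=\frac{C}{\lambda_{\min}L}\,\mathbf J_*^{-1}.$$
This proves the bound for (4). If $p=1$, then $\mathbf w^B=\mathbf 0$. Since $\mathbf w^*\in\mathcal W_0$, the same argument applies to (3), with $\mathcal K_0$ in place of $\mathcal K$. ∎

The term $\mathbf w^B$ has a simple meaning. The class proportions among the users who rated item $n$ fluctuate with $n$. Problem (4) absorbs this fluctuation into the scale of each column and then divides it out. Problem (3) cannot do so, and the fluctuation distorts the columns.

**Theorem 2.** Under the hypotheses of Theorem 1, let $\mathbf V$ be the covariance of the estimator (3), and let the subscript $[f]$ select the block belonging to $\mathbf a_f$. Then
$$\frac{\mathrm{tr}\,\mathbf V_{[f]}}{\mathrm{tr}\,(\mathbf J^{-1})_{[f]}}=1+(1-p)(1-\lambda_f)\,\frac{\sum_n\|\mathbf a_{nf}-\mathbf u\|^2}{\sum_n(1-\|\mathbf a_{nf}\|^2)}+O(L^{-1/2}),$$
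where the implied constant depends only on $I,\alpha,\sigma$ and $\lambda_{\min}$.

*Proof.* In this proof, constants may depend on $\lambda_{\min}$, which also bounds $F$. Split $\mathbf w^B=\mathbf w'+\mathbf w''$, where
$$\mathbf w'_{nf}=(\iota_f-\lambda_f)(\beta_n-1)(\mathbf a_{nf}-\mathbf u),\qquad \mathbf w''_{nf}=(\iota_f-\lambda_f)(\beta_n-1)\mathbf u .$$
Since $\mathbf w'\in\mathcal W_0$, the influence function of (3) is
$$\mathcal N(\mathbf w^*+\mathbf w'+\mathbf v+\mathcal K_0^\dagger\boldsymbol\rho),\qquad\mathbf v=\mathcal K_0^\dagger\mathcal K\mathbf w''\in\mathcal W_0 .$$

To bound $\mathbf v$, expand
$$\langle\underline{\mathbf W}(\mathbf v),\underline{\mathbf W}(\mathbf w'')\rangle=\sum_{f,h}\Big[3(\mathbf a_f^T\mathbf a_h)^2\,\mathbf v_f^T\mathbf w_h''+6(\mathbf a_f^T\mathbf a_h)(\mathbf v_f^T\mathbf a_h)(\mathbf a_f^T\mathbf w_h'')\Big].$$
Put $\omega=\sum_n(\beta_n-1)$. The block sums $\mathbf 1^T\mathbf v_{nf}$ do not depend on $n$, so they are at most $\sqrt{I/N}\,\|\mathbf v\|$ in absolute value. It follows that $|\mathbf v_f^T\mathbf w_h''|\le|\omega|\,\|\mathbf v\|/\sqrt N$. Also $|\mathbf a_f^T\mathbf w''_h|\le|\omega|$. Using (6) for the blocks with a repeated variable, we obtain
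$$cN^2\|\mathbf v\|^2\le\|\mathcal K\mathbf v\|^2=\langle\mathcal K\mathbf v,\mathcal K\mathbf w''\rangle\le C\|\mathbf v\|\big(N^{3/2}|\omega|+N\|\mathbf w''\|\big).$$
Both $\mathbb E\omega^2$ and $\mathbb E\|\mathbf w''\|^2$ are $O(N/p)$, so $\mathbb E\|\mathbf v\|^2\le C/p$. By (9) and $d\le CN$, we also have $\mathbb E\|\mathcal K_0^\dagger\boldsymbol\rho\|^2\le C/p^2$.

The $\mathbf a_f$-components of $\mathcal N\mathbf w^*$ and $\mathcal N\mathbf w'$ are uncorrelated, as one sees by conditioning on $H$ and the $B_n$. Their mean squared norms are
$$\frac{\sum_n(1-\|\mathbf a_{nf}\|^2)}{p\lambda_f}\qquad\text{and}\qquad\frac{(1-p)(1-\lambda_f)\sum_n\|\mathbf a_{nf}-\mathbf u\|^2}{p\lambda_f}.$$
The first is of order $N/p$ and the second is $O(N/p)$. The remaining terms have mean square $O(1/p^2)$, so they change the total by a relative amount $O(L^{-1/2})$. Finally, the first quantity equals $\mathrm{tr}(\mathbf J_*^{-1})_{[f]}$, and Theorem 1 gives $\mathbf J_*^{-1}\preceq\mathbf J^{-1}\preceq(1+C/L)\mathbf J_*^{-1}$. ∎

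## V. A Limit for All Estimators Based on Marginals

A different weighting or cost function cannot improve the order in Theorem 1. For this we need only a condition that is implied by (5):
$$\mathrm{dist}\big(\mathbf a_f,\ \mathrm{conv}\{\mathbf a_h:h\ne f\}\big)^2\ge\sigma N\quad\text{for every }f. \tag{10}$$

**Theorem 3.** Fix $k\ge3$. Suppose that (10) holds, that $\lambda_{\min}\ge e^{-\sigma L/48}$, and that $L\ge L_0(I,k,\alpha,\sigma)$. Then every regular order-$k$ estimator satisfies
$$\Lambda\ge1+\frac{c}{\lambda_{\min}L^{k-2}} .$$

The hard direction moves the rarest class away from the mean of the others while lowering its weight. The two changes are balanced so that their effects on the leading part of the order-$k$ moments cancel.

*Proof.* Let $\lambda_f=\lambda_{\min}\le\frac12$. For $h\ne f$, put $\pi_h=\lambda_h/(1-\lambda_f)$. Define
$$\bar{\mathbf a}=\sum_{h\ne f}\pi_h\mathbf a_h,\qquad \mathbf v=\mathbf a_f-\bar{\mathbf a},\qquad Z=\sum_nB_n\frac{\mathbf v_n(X_n)}{\mathbf a_{nf}(X_n)},$$
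$$t=\frac{1\{H=f\}}{\lambda_f}(Z-k)+\frac{1\{H\ne f\}}{1-\lambda_f}\,k .$$
This is the score of the perturbation $\delta\lambda_f=-k$, $\delta\lambda_h=k\pi_h$, $\delta\mathbf a_f=\mathbf v/\lambda_f$. By (1) and (10), $\|t\|^2\ge\sigma L/\lambda_f$.

We claim that every $g\in\mathcal P_k$ satisfies
$$(\mathbb E[gt])^2\le CL^{k-1}\,\mathrm{Var}(g\mid H\ne f). \tag{11}$$
Since $\mathbb Et=0$, we may subtract a constant and assume $\mathbb E[g\mid H\ne f]=0$. Write $\varepsilon^2=\sum_h\pi_h\|g\|_h^2$ for the variance in (11), and choose $h\ne f$ with $\|g\|_h\le\varepsilon$. Let $\Theta=\nabla^k\Psi_g$, a constant symmetric $k$-linear form.

Because $\nabla^{k-1}\Psi_g$ is affine,
$$\Theta[\mathbf a_h-\bar{\mathbf a},\,\cdot\,]=\nabla^{k-1}\Psi_g(\mathbf a_h)-\sum_{h'\ne f}\pi_{h'}\nabla^{k-1}\Psi_g(\mathbf a_{h'}).$$
By Lemma 2, this form is $O(\varepsilon L^{(k-1)/2})$ on differences of stacked PMFs. Now consider
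$$R(\tau)=\Psi_g(\bar{\mathbf a}+\tau\mathbf v)-\frac{\tau^k}{k!}\Theta[\mathbf v,\dots,\mathbf v],\qquad 0\le\tau\le1 .$$
Expand $\Psi_g$ about $\mathbf a_h$, with increment $\tau\mathbf v-(\mathbf a_h-\bar{\mathbf a})$. The terms of order below $k$ are $O(\varepsilon L^{(k-1)/2})$ by Lemma 2. In order $k$, the term with all arguments equal to $\tau\mathbf v$ has been subtracted, and every other term has an argument $\mathbf a_h-\bar{\mathbf a}$. Hence $|R|\le C\varepsilon L^{(k-1)/2}$ on $[0,1]$.

Since $R$ is a polynomial of degree less than $k$, its derivative obeys a bound of the same order. Moreover,
$$R'(1)-kR(1)=\nabla\Psi_g(\mathbf a_f)[\mathbf v]-k\Psi_g(\mathbf a_f)=\mathbb E_f[g(Z-k)]=\mathbb E[gt],$$
which proves (11).

For any $g\in\mathcal P_k$, the function $1\{H\ne f\}(g-\mathbb E[g\mid H\ne f])$ is orthogonal to $t$. Bessel's inequality and (11) give
$$\|g\|^2\ge\frac{(\mathbb E[gt])^2}{\|t\|^2}+\frac12\mathrm{Var}(g\mid H\ne f)\ge(\mathbb E[gt])^2\Big(\frac1{\|t\|^2}+\frac c{L^{k-1}}\Big).$$
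Taking $g=\Pi_kt$ yields
$$\|t\|^2\ge\Big(1+\frac c{\lambda_fL^{k-2}}\Big)\|\Pi_kt\|^2. \tag{12}$$

It remains to replace $t$ by $\mathbb E[t\mid Y]$. Let $\hat H$ be a class under which $Y$ has the largest likelihood. The Bhattacharyya bound, the inequality $1-\sum_i\sqrt{\mathbf a(i)\mathbf a'(i)}\ge\|\mathbf a-\mathbf a'\|^2/8$, and (10) give
$$\mathbb P(\hat H\ne H)\le\sum_h\lambda_h\sum_{h'\ne h}\prod_n\Big(1-p+p\sum_i\sqrt{\mathbf a_{nh}(i)\mathbf a_{nh'}(i)}\Big)\le Fe^{-\sigma L/8}. \tag{13}$$
Let $\hat t$ be $t$ with $H$ replaced by $\hat H$, so that $\hat t$ is a function of $Y$. We have $|Z|\le C\sum_nB_n$, $\mathbb E(\sum_nB_n)^4\le CL^4$, and $F\le1/\lambda_f$. By Cauchy–Schwarz,
$$1-\frac{\|\mathbb E[t\mid Y]\|^2}{\|t\|^2}\le\frac{\|t-\hat t\|^2}{\|t\|^2}\le CL\lambda_f^{-3/2}e^{-\sigma L/16}\le CLe^{-\sigma L/32}.$$
For $L\ge L_0$, inequality (12) therefore holds with $\|\mathbb E[t\mid Y]\|^2$ on the left and a smaller $c$. Since $\mathbf V\succeq\mathbf J_k^{-1}$, we have $\Lambda\ge\max_\delta\delta^T\mathbf J\delta/\delta^T\mathbf J_k\delta$, and the theorem follows. ∎

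## VI. Information Retained at High Rank

Theorem 3 concerns the worst direction. Most directions tolerate a rank that is larger by a factor $L$.

In this section $\lambda_f=1/F$, although the weights are still treated as unknown. The columns $\mathbf a_{nf}$ are independent copies of a random PMF $\mathbf a$ with entries at least $\alpha$. Its law is fixed, is invariant under permutations of the alphabet, and is not concentrated at $\mathbf u$. Constants may depend on this law. Hoeffding's inequality, applied to the inner products of the centered vectors $\mathbf a_f$, shows that (10) holds with high probability for some $\sigma>0$ when $\log F=o(N)$. Thus Theorem 3 applies to this model as well.

Define
$$r=\frac Iq\,\mathbb E\|\mathbf a-\mathbf u\|^2\in(0,1),\qquad \nu=1-r^k-kr^{k-1}(1-r)>0,$$
$$\mathbf C=I\big(\mathrm{diag}(\mathbf a)-\mathbf a\mathbf a^T\big),\qquad e(b)=\frac1q\,\mathbb E\,\mathrm{tr}\big[b\mathbf C(\mathbf I+b\mathbf C)^{-1}\big].$$

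**Theorem 4.** Fix $k\ge3$, and let $L\to\infty$ with $\log F=o(L)$. In the random model above, the following limits hold in probability.

1. If $F/L^{k-1}\to0$, then $\eta_k\to1$.
2. If $F/L^{k-1}\to\infty$, then $\eta_k\to0$.
3. If $p=1$ and $FNq\big/\big[\binom Nkq^k\big]\to\gamma\in(0,\infty)$, then $\eta_k\to e(b)$, where $b>0$ is the unique solution of
$$e(b)+\frac{\nu}{kr^{k-1}}\,b=\frac1\gamma . \tag{14}$$

Here $\gamma$ is the limiting ratio of the number of parameters to the number of free entries in the tables.

*Proof.* Choose an orthonormal basis $t_1,\dots,t_d$ of $\mathcal T$ consisting of $F-1$ functions of $H$ and $FNq$ functions of the form
$$t=\sqrt F\,1\{H=f\}\,\zeta(Y_n),\qquad \zeta(Y_n)=B_n\frac{\mathbf v_n(X_n)}{\mathbf a_{nf}(X_n)},\qquad \mathbb E_f\zeta^2=1. \tag{15}$$
Here $\mathbf v$ is supported on block $n$ and sums to zero. The normalization implies $p\|\mathbf v\|^2\le1$ and $\mathbb E_h\zeta^2\le1/\alpha$ for every $h$. The functions of $H$ make up a fraction at most $1/N$ of the basis.

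In this basis, $\mathbf J_k\preceq\mathbf J\preceq\mathbf I$. Consequently
$$0\le\mathrm{tr}(\mathbf J^\dagger\mathbf J_k)-\mathrm{tr}\,\mathbf J_k\le d-\mathrm{tr}\,\mathbf J .$$
In (15), replace $H$ by the maximum likelihood class $\hat H$ computed without $Y_n$. By conditional independence, the squared error is at most $(F/\alpha)\mathbb P(\hat H\ne H)$. By the first inequality in (13), its mean over the factors is at most $CF^2(1-cp)^{N-1}\to0$. Hence $\mathrm{tr}\,\mathbf J/d\to1$ in probability, and
$$\eta_k=\frac1d\sum_i\|\Pi_kt_i\|^2+o_P(1). \tag{16}$$

Put $\boldsymbol\varphi_n=\sqrt I(\mathbf e_{X_n}-\mathbf u)$, viewed in $\mathbf 1^\perp\cong\mathbb R^q$. Given $H=f$, it has mean $\boldsymbol\mu_{nf}=\sqrt I(\mathbf a_{nf}-\mathbf u)$, and its covariance $\mathbf C_{nf}$ is a copy of $\mathbf C$ restricted to $\mathbf 1^\perp$. By permutation invariance, the means of $\boldsymbol\mu_{nf}$, $\boldsymbol\mu_{nf}\boldsymbol\mu_{nf}^T$ and $\mathbf C_{nf}$ over the factors are $\mathbf 0$, $r\mathbf I$ and $(1-r)\mathbf I$.

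*Part 1.* Fix $t$ as in (15). For $m\ne n$, put $y_m=\beta_m\boldsymbol\mu_{mf}^T\boldsymbol\varphi_m/(qr)$. Let $\chi$ be the average of $\prod_{m\in S}y_m$ over the $(k-1)$-sets $S$ not containing $n$. Then $g=\sqrt F\zeta\chi$ belongs to $\mathcal P_k$.

Average over both the factors and the record. Given $H$, the $y_m$ are independent of each other and of $\zeta$, and have second moment $O(1/p)$. If $H=f$, they have mean one, and expanding in the variables $y_m-1$ gives $\mathbb E(\chi-1)^2=O(1/L)$. If $H\ne f$, they have mean zero, and $\mathbb E\chi^2=O(L^{1-k})$. Therefore
$$\mathbb E\big[1-\|\Pi_kt\|^2\big]\le\mathbb E\|t-g\|^2\le C\big(L^{-1}+FL^{1-k}\big),$$
and Part 1 follows from (16).

*Part 2.* For $t$ as in (15) and $g\in\mathcal P_k$, we have $\mathbb E[gt]=F^{-1/2}\nabla\Psi_g(\mathbf a_f)[\mathbf v]$. Choose $h$ with $\|g\|_h\le\|g\|$, and expand $\nabla\Psi_g(\cdot)[\mathbf v]$ about $\mathbf a_h$. This polynomial has degree at most $k-1$, so Lemma 2 gives
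$$|\mathbb E[gt]|\le CF^{-1/2}L^{(k-1)/2}\|g\| .$$
Thus $\|\Pi_kt\|^2\le CL^{k-1}/F$, and Part 2 follows from (16).

*Part 3.* Put $D=\binom Nkq^k$, and note that $F\asymp N^{k-1}$. We proceed in three steps.

*Step 1: reduction to a resolvent.* Let $\mathbf U_f=\Phi_k'(\boldsymbol\mu_f)\in\mathbb R^{D\times Nq}$, and let $\mathbf C_f$ be block diagonal with blocks $\mathbf C_{nf}$. Apply Lemma 1 within each class. The second moment matrix of $\Phi_k(\boldsymbol\varphi)$ is $\boldsymbol\Sigma=\boldsymbol\Sigma_0+\boldsymbol\Sigma_1+\boldsymbol\Sigma_2$, where
$$\boldsymbol\Sigma_0=\frac1F\sum_f\Phi_k(\boldsymbol\mu_f)\Phi_k(\boldsymbol\mu_f)^T,\qquad\boldsymbol\Sigma_1=\frac1F\sum_f\mathbf U_f\mathbf C_f\mathbf U_f^T,$$
and $\boldsymbol\Sigma_2$ comes from the remainders. The matrix $\boldsymbol\Sigma$ is invertible because the joint PMF is strictly positive.

The entries of $\Phi_k(\boldsymbol\varphi)$ span a subspace of $\mathcal P_k$ of codimension $O(N^{k-1})$. Their projections onto the span of $\mathcal T$ and the constants have second moment matrix $\boldsymbol\Sigma_0+\boldsymbol\Sigma_1$. Hence
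$$\sum_i\|\Pi_kt_i\|^2=\mathrm{tr}\big[\boldsymbol\Sigma^{-1}(\boldsymbol\Sigma_0+\boldsymbol\Sigma_1)\big]+o(D)=D-\mathrm{tr}(\boldsymbol\Sigma^{-1}\boldsymbol\Sigma_2)+o(D).$$

From now on, expectations are over the factors. Independence gives
$$\mathbb E\boldsymbol\Sigma=\mathbf I,\quad\mathbb E\boldsymbol\Sigma_0=r^k\mathbf I,\quad\mathbb E\,\mathbf U_f\mathbf U_f^T=kr^{k-1}\mathbf I,\quad\mathbb E\boldsymbol\Sigma_1=kr^{k-1}(1-r)\mathbf I,$$
so $\mathbb E\boldsymbol\Sigma_2=\nu\mathbf I$. By Lemma 1, $\boldsymbol\Sigma_2$ is a sum of $F$ independent positive semidefinite matrices, each of norm at most $R_N=CN^{k-2}/F=O(1/N)$. For such a sum and $0<\epsilon<1$, the matrix Chernoff inequality [16, Theorem 1.1] gives
$$\mathbb P(\|\boldsymbol\Sigma_2-\nu\mathbf I\|>\epsilon\nu)\le2D\exp\big(-\epsilon^2\nu/(3R_N)\big)\to0 .$$
Also $\boldsymbol\Sigma_0$ has rank at most $F=o(D)$. With $\mathbf G=(\boldsymbol\Sigma_1+\nu\mathbf I)^{-1}$, equation (16) becomes
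$$\eta_k=\frac{D-\nu\,\mathrm{tr}\,\mathbf G}{FNq}+o_P(1). \tag{17}$$

*Step 2: concentration for one class.* Let $\mathbf G_f$ be $\mathbf G$ with the term of class $f$ deleted from $\boldsymbol\Sigma_1$, and put $\mathbf Q_f=F^{-1}\mathbf U_f^T\mathbf G_f\mathbf U_f$. We claim that
$$\mathbb E\|\mathbf Q_f-b_N\mathbf I\|_{\rm F}^2=O(1),\qquad b_N=\frac{kr^{k-1}\,\mathbb E\,\mathrm{tr}\,\mathbf G_f}{FNq}. \tag{18}$$

Permuting the variables, or the alphabet of any one variable, preserves the law of the factors and conjugates $\mathbf Q_f$ by the corresponding orthogonal matrix. The average of all alphabet permutations is zero on $\mathbf 1^\perp$, so the off-diagonal blocks of $\mathbb E\mathbf Q_f$ vanish. Its diagonal blocks are equal and commute with all alphabet permutations, so they are scalar. Taking the trace gives $\mathbb E\mathbf Q_f=b_N\mathbf I$.

For the fluctuations we use the Efron–Stein inequality [17, Theorem 3.1] entrywise. It bounds a variance by half the sum of the expected squared changes caused by resampling the independent inputs one at a time.

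First fix $\mathbf G_f$, which has norm at most $1/\nu$. The $\boldsymbol\mu_{nf}$ are bounded and each variable lies in $O(N^{k-1})$ of the $k$-sets, so $\|\mathbf U_f\|_{\rm F}^2\le CN^k$. Resampling $\boldsymbol\mu_{jf}$ changes $\mathbf U_f$ by a matrix $\boldsymbol\Delta_j$. Its nonzero rows belong to sets containing $j$, and its $j$th block of columns is zero. Each other variable lies in $O(N^{k-2})$ of these sets, so $\|\boldsymbol\Delta_j\|^2\le CN^{k-2}$. Each row is affected by only $k$ values of $j$, so also $\sum_j\boldsymbol\Delta_j\boldsymbol\Delta_j^T\preceq CN^{k-2}\mathbf I$. It follows that
$$\sum_j\|\boldsymbol\Delta_j^T\mathbf G_f\mathbf U_f\|_{\rm F}^2+\sum_j\|\boldsymbol\Delta_j^T\mathbf G_f\boldsymbol\Delta_j\|_{\rm F}^2\le CN^{2k-2}=O(F^2).$$
The total conditional variance of the entries of $\mathbf Q_f$, given $\mathbf G_f$, is therefore $O(1)$.

The conditional mean is $F^{-1}\Gamma(\mathbf G_f)$, where $\Gamma(\mathbf S)=\mathbb E\,\mathbf U_f^T\mathbf S\mathbf U_f$. The linear map $\Gamma$ preserves positive semidefiniteness and multiplies traces by $kr^{k-1}$. For symmetric $\mathbf S$, the norm $\|\Gamma(\mathbf S)\|_{\rm F}$ is thus at most $k$ times the nuclear norm of $\mathbf S$. Resampling another class changes $\mathbf G_f$ by a matrix of rank at most $2Nq$ and norm at most $1/\nu$, hence of nuclear norm $O(N)$. The conditional mean consequently has total variance $O(FN^2/F^2)$, which is $O(1)$ because $k\ge3$. This proves (18).

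*Step 3: the fixed point.* Put $\mathbf M_f=\mathbf C_f^{1/2}\mathbf Q_f\mathbf C_f^{1/2}$. The matrix inversion lemma gives
$$D-\nu\,\mathrm{tr}\,\mathbf G=\mathrm{tr}(\mathbf G\boldsymbol\Sigma_1)=\sum_f\mathrm{tr}\big[\mathbf M_f(\mathbf I+\mathbf M_f)^{-1}\big].$$
The function $x/(1+x)$ is 1-Lipschitz on $[0,\infty)$, and $\|\mathbf C_f\|\le I$. By (18) and the Hoffman–Wielandt inequality, replacing $\mathbf M_f$ by $b_N\mathbf C_f$ changes each expected trace by $O(\sqrt N)$. Thus
$$\frac{D-\nu\,\mathbb E\,\mathrm{tr}\,\mathbf G}{FNq}=e(b_N)+o(1). \tag{19}$$
Since $|\mathrm{tr}\,\mathbf G-\mathrm{tr}\,\mathbf G_f|\le Nq/\nu$, this says that $b_N$ satisfies (14) up to $o(1)$. The left side of (14) is continuous and increases strictly from $0$ to $\infty$, so $b_N\to b$.

Finally, resampling one class changes $\mathrm{tr}\,\mathbf G$ by $O(N)$. Hence $\mathrm{Var}(\mathrm{tr}\,\mathbf G)=O(FN^2)=o(D^2)$, and Part 3 follows from (17) and (19). ∎

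## VII. Numerical Illustration

The numbers below are evaluations of our formulas, not simulations. Take binary variables, with each column equal to $(0.9,0.1)$ or $(0.1,0.9)$ with equal probability.

For ten equally likely classes and $p=0.1$, the ratio in Theorem 2 tends to $1+0.81\cdot\frac{16}{9}=2.44$ as $N$ grows. For (4), the same ratio tends to one. In the large-sample regime, (3) therefore needs 2.44 times as many records as (4) to reach the same mean squared factor error.

For complete records and triples, $r=0.64$ and $\gamma=\lim6F/N^2$. Equation (14) says that the limit $\eta$ of $\eta_3$ is the root in $(0,1)$ of
$$(1-\eta)(1-\gamma\eta)=\frac{(1-r)(1+2r)}{3r^2}\,\gamma\eta .$$

| $\gamma$ | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|
| $\eta$ | 0.93 | 0.83 | 0.67 | 0.45 |

## VIII. Conclusion

We quantified the information lost by replacing records with their low-order marginals. For well-conditioned, strictly positive models with balanced classes, coupled least squares on triples, normalized after the fit, has excess variance of order $F/L$ relative to the CRB, and this order is optimal for large $L$. For symmetric random models, the average efficiency of order-$k$ marginals changes from one to zero at $F\asymp L^{k-1}$, and we computed the transition exactly for complete records. The exact transition with missing entries, and the number of records needed for these limits to take effect, remain open.
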